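\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\vep}{\varepsilon}

\title{An Elementary Proof of Lock-In for Learning Dynamics\\ in Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the finite-time guarantee of Fiez, Chasnov,
and Ratliff for two-timescale gradient learning in general-sum Stackelberg
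games: with high probability, the follower tracks its best response and the
joint strategy locks in to a neighborhood of a differential Stackelberg
equilibrium. The existing argument rests on Alekseev's formula, converse
Lyapunov functions, and a specialized martingale inequality. We replace it
with one deterministic lemma, applied once to each player, and use only the
inequalities of Gr\"onwall and Doob. The proof allows an initial ball of any
radius and non-monotone learning rates, and it bounds the failure probability
by a single series in place of four. Like the original proof, it needs
exponential tails for the noise. This hypothesis is missing from the original
statement, and we show by example that it cannot simply be omitted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many learning problems involve two agents, one of which commits to an action
before the other responds. Stackelberg games model this order of play. When
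both agents learn from noisy gradients, one wants to know how long they take
to approach an equilibrium and how likely they are to stay near it forever
after. The latter quantity is called the \emph{lock-in probability}.

Fiez, Chasnov, and Ratliff~\cite{fcr} answer both questions for dynamics in
which a slow leader descends its total derivative while a fast follower
descends its individual gradient. Their answer consists of the two theorems
in~\cite[\S3.2.2]{fcr}. The first says that the follower tracks its best
response. The second, their main theorem, says that the joint strategy locks
in near the equilibrium.

The proofs follow Borkar and Pattathil~\cite{bp}, who build on Thoppe and
Borkar~\cite{tb}. Written out in full, that argument constructs Lyapunov
functions, expands the reaction map to second order, applies Alekseev's
nonlinear variation of constants formula to three interpolated paths, and
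proves that the associated fundamental matrices decay. It then needs eight
lemmas on error terms~\cite[Lemmas~III.1--III.8]{bp}, further estimates
from~\cite[\S5]{tb}, and a martingale inequality proved for the
purpose~\cite[Theorem~A.2]{tb}. In this paper we show that this machinery can
be avoided.

\paragraph{Contributions.}
\begin{itemize}
\item We prove both theorems from three short lemmas. The proof uses no result
from~\cite{fcr,bp,tb} and no theorem on stochastic approximation.
\item The bound we obtain is stronger. In Theorem~\ref{thm:main} the failure
probability is at most $4d\sum_n\exp(-C\vep^2/\gamma_{2,n})$, where $d$ is the
dimension and $\gamma_{2,n}$ is the follower's learning rate.
Corollary~\ref{cor:fcr} recovers the bounds of~\cite{fcr}, with the same form
of step-size condition and waiting time.
\item We show in Section~\ref{sec:heavy} that both theorems fail under the
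noise hypothesis printed in~\cite{fcr}. We therefore state explicitly the tail
condition of~\cite{bp,tb} on which their proofs rely.
\end{itemize}

\paragraph{Related Work.}
Our tools are classical. Comparing the iterates with an ODE on consecutive
time blocks through Gr\"onwall's inequality is Borkar's approach to
lock-in~\cite{borkar02}, \cite[Chapter~4]{borkar08}. Kamal~\cite{kamal}
extended it to noise with exponential tails using stopping times. Karmakar and
Bhatnagar~\cite{kb} extended it to Markov noise and to two timescales, under
boundedness assumptions on the noise. Our Lemma~\ref{lem:noise} is a variant
of an estimate for sub-Gaussian noise in Bena\"im~\cite[\S4]{benaim}, where
series of the form $\sum_n e^{-c/\gamma_n}$ already appear. The observation
that the follower's transient perturbs the leader only in proportion to the
ratio of the learning rates is taken from~\cite[Lemma~III.7]{bp}.

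Thoppe and Borkar~\cite{tb} attribute their improvement
over~\cite{borkar08,kamal} mainly to the use of Alekseev's formula in place of
Gr\"onwall's inequality. Our point is that the older method suffices, even on
two timescales, once the block length is chosen to halve the error and is thus
independent of the target accuracy.

Among recent works, the closest is that of Singh, Borkar, and
Moulines~\cite{sbm}, who also use contraction over one block for the slow
variable. They allow Markov noise, but they project the slow iterate onto a
compact set and assume a contractive fast map, bounded fast iterates, and
bounded noise. Chandak~\cite{chandak} gives an elementary concentration proof
for a global contraction on one timescale, and Dalal et al.~\cite{dalal} treat
linear two-timescale recursions. These results do not cover the theorems
of~\cite{fcr}, for which the argument of~\cite{bp,tb} is the only earlier one
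we know.

\paragraph{Organization.}
Section~\ref{sec:prelims} describes the game and the learning rule.
Section~\ref{sec:results} contains the assumptions, the results, and their
proofs. Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes. The textbook inequalities we use are
stated in Appendix~\ref{app:prelims}.

\section{Preliminaries}
\label{sec:prelims}

The leader chooses $x_1\in\R^{d_1}$ and the follower chooses
$x_2\in\R^{d_2}$. We write $x=(x_1,x_2)$ and $d=d_1+d_2$. Player $i$ has cost
$f_i\in C^2(\R^d,\R)$, and $D_j$ denotes differentiation in $x_j$. All norms
are Euclidean.

\subsection{Stackelberg Games}

The follower's reaction map $r:\R^{d_1}\to\R^{d_2}$ satisfies
$D_2f_2(u,r(u))=0$. The leader anticipates this reaction and follows the total
derivative
\[
Df_1(x)=D_1f_1(x)+Dr(x_1)^\top D_2f_1(x),\qquad
Dr(u)=-\big[(D_2^2f_2)^{-1}D_{21}f_2\big](u,r(u)).
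\]
As in~\cite{fcr}, this definition presupposes that $D_2^2f_2(u,r(u))$ is
invertible. The leader's reduced cost $\phi(u)=f_1(u,r(u))$ then satisfies
\begin{equation}
\nabla\phi(u)=Df_1(u,r(u)).
\label{eq:reduced}
\end{equation}
One may also evaluate the bracket above at $x$ instead of $(x_1,r(x_1))$.
Both variants occur in~\cite{fcr}, both satisfy~\eqref{eq:reduced}, and our
proof applies to either.

\begin{definition}[Differential Stackelberg Equilibrium~\cite{fcr}]
A point $x^*=(x_1^*,r(x_1^*))$ is a differential Stackelberg equilibrium if
$\nabla\phi(x_1^*)=0$ and $\nabla^2\phi(x_1^*)$ is positive definite.
\end{definition}

\paragraph{Leader-Follower Timescale Separation.}
The players update according to
\begin{align}
x_{1,k+1}&=x_{1,k}-\gamma_{1,k}\big(Df_1(x_k)+w_{1,k+1}\big),
\label{eq:leader}\\
x_{2,k+1}&=x_{2,k}-\gamma_{2,k}\big(D_2f_2(x_k)+w_{2,k+1}\big),
\label{eq:follower}
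\end{align}
where $w_{i,k+1}$ is noise and the ratio $\tau_k=\gamma_{1,k}/\gamma_{2,k}$ is
small. Given a starting index $n_0$, each player has its own clock and its own
error:
\[
t_{i,n}=\sum_{k=n_0}^{n-1}\gamma_{i,k},\qquad
\ell_{1,n}=\|x_{1,n}-x_1^*\|,\qquad
\ell_{2,n}=\|x_{2,n}-r(x_{1,n})\|.
\]

\paragraph{Overview of Analysis Techniques.}
On a bounded set, each player's limiting flow halves the error in a fixed time
$T$. We cut that player's clock into blocks of length about $T$. If the
perturbation accumulated within each block is $O(\delta)$, then one block
takes an error $\ell$ to at most $\ell/2+O(\delta)$, so the error decays
geometrically to $O(\delta)$. We apply this first to the follower, for whom
the leader barely moves during a block, and then to the leader, for whom the
follower's error is a small perturbation. Probability enters only in bounding
the partial sums of the noise within blocks.

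\section{Convergence Analysis}
\label{sec:results}

We fix a differential Stackelberg equilibrium $x^*$ and make the following
assumptions throughout this section. The first three are among the hypotheses
of the theorems in~\cite{fcr}.

\begin{assumption}
\label{ass:basic}
(a) The maps $Df_1$ and $D_2f_2$ are Lipschitz, and $Df_1$ is bounded.
(b) The learning rates are deterministic and positive, with
$\sum_k\gamma_{i,k}=\infty$, $\sum_k\gamma_{i,k}^2<\infty$, and $\tau_k\to0$.
(c) The iterates and the noise are adapted to a filtration $(\F_k)$, and
$\E[w_{i,k+1}\mid\F_k]=0$.
\end{assumption}

\begin{assumption}
\label{ass:follower}
The map $r$ is Lipschitz, and for each $u$ the point $r(u)$ is a globally
asymptotically stable equilibrium of $\dot y=-D_2f_2(u,y)$.
\end{assumption}

\begin{assumption}
\label{ass:leader}
The system $\dot u=-\nabla\phi(u)$ has a globally asymptotically stable
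equilibrium, which is then necessarily $x_1^*$.
\end{assumption}

\begin{assumption}
\label{ass:tails}
There are continuous functions $c_1,c_2:\R^d\to(0,\infty)$ and a number $v_0$
such that
$\Prob(\|w_{i,k+1}\|>v\mid\F_k)\le c_1(x_k)e^{-c_2(x_k)v}$ for all $i$, $k$,
and $v\ge v_0$.
\end{assumption}

Assumption~\ref{ass:tails} is condition (1.8) of~\cite{tb}. It enters the
proofs in~\cite{fcr} through Theorems~6.2 and~6.3 of~\cite{tb}. By integrating
the tail (Appendix~\ref{app:prelims}), it yields for each compact
$\K\subset\R^d$ a number $s\ge1$ such that
\begin{equation}
\E\big[e^{\|w_{i,k+1}\|/s}\mid\F_k\big]\le2\quad\text{on }\{x_k\in\K\}.
\label{eq:mgf}
\end{equation}
We fix $L\ge1$ that bounds $\|Df_1\|$ and the Lipschitz constants of $Df_1$,
$D_2f_2$, $r$, and $\nabla\phi$.

\subsection{Estimates for a Single Player}

We begin with the limiting flows.

\begin{definition}
Let $R,\kappa>0$ and $T\ge1$ satisfy $e^{-\kappa T}\le1/2$. An $L$-Lipschitz
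vector field $h$ with $h(z)=0$ is \emph{$(R,T,\kappa)$-attracting at $z$} if
every solution of $\dot y=-h(y)$ with $\|y(0)-z\|\le R$ satisfies
\[
\|y(t)-z\|\le e^{-\kappa t}\|y(0)-z\|\quad\text{for all }t\ge T.
\]
\end{definition}

The cost $f_2(u,\cdot)$ decreases along its gradient flow, and every
trajectory of that flow tends to $r(u)$. Hence $r(u)$ is a minimizer, and the
invertible matrix $D_2^2f_2(u,r(u))$ is positive definite. For compact
$U\subset\R^{d_1}$, let $\lambda_2(U)>0$ be the minimum of its least
eigenvalue over $u\in U$. Let $\lambda_1>0$ be the least eigenvalue of
$\nabla^2\phi(x_1^*)$.

\begin{lemma}
\label{lem:flow}
Let $R>0$.
\begin{enumerate}
\item[(a)] If $0<\kappa<\lambda_1$, there is $T$ such that $\nabla\phi$ is
$(R,T,\kappa)$-attracting at $x_1^*$.
\item[(b)] If $U$ is compact and $0<\kappa<\lambda_2(U)$, there is $T$ such
that $D_2f_2(u,\cdot)$ is $(R,T,\kappa)$-attracting at $r(u)$ for every
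$u\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (b); part (a) is the same argument without the parameter $u$. Pick
$\mu\in(\kappa,\lambda_2(U))$. Linearizing at $r(u)$ gives $\rho>0$ such that
\[
\langle D_2f_2(u,y),\,y-r(u)\rangle\ge\mu\|y-r(u)\|^2
\quad\text{for }u\in U,\ \|y-r(u)\|\le\rho.
\]
So once $\ell(t)=\|y(t)-r(u)\|$ is at most $\rho$, it decays at exponential
rate at least $\mu$. This settles the case $\ell(0)\le\rho$.

For fixed $t$, the pairs $(u,y(0))$ with $\ell(t)<\rho$ form an open subset of
$U\times\R^{d_2}$. These sets increase with $t$, and they cover
$U\times\R^{d_2}$ by Assumption~\ref{ass:follower}. One of them, say the one
for $t=T_0$, therefore contains the compact set $\{\ell(0)\le R\}$. If
$\rho\le\ell(0)\le R$, then
$\ell(t)\le e^{-\mu(t-T_0)}\ell(0)\le e^{-\kappa t}\ell(0)$ for all
$t\ge\mu T_0/(\mu-\kappa)$. Thus every sufficiently large $T$ works.
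\end{proof}

Now consider steps $\gamma_k\in(0,1]$, $k\ge n_0$, with
$\sum_k\gamma_k=\infty$, and put $t_n=\sum_{k=n_0}^{n-1}\gamma_k$. Given
$T\ge1$, let $m_0=n_0$ and let $m_{j+1}$ be the first $n$ with
$t_n-t_{m_j}\ge T$. The indices $m_j\le k<m_{j+1}$ form a \emph{block}, whose
duration $t_{m_{j+1}}-t_{m_j}$ lies in $[T,2T]$. A \emph{window} is a pair
$(m,n)$ with $m=m_j<n\le m_{j+1}$ for some $j$.

The next lemma is deterministic. It says that a perturbed Euler scheme follows
a slowly moving attracting point.

\begin{lemma}
\label{lem:track}
There is $A=A(L,R,T,\kappa)\ge1$ with the following property. Let
$\gamma_k\le\Delta\le\min\{1,R/A\}$ for all $k\ge n_0$. Let $y_n$ and $z_n$,
$n_0\le n\le N$, be vectors whose distances $\ell_n=\|y_n-z_n\|$ satisfy
$\ell_{n_0}\le R$. Suppose that for each block start $m<N$ there is a field
$h_m$, $(R,T,\kappa)$-attracting at $z_m$, such that
\begin{equation}
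\|z_n-z_m\|\le\Delta
\quad\text{and}\quad
\Big\|y_n-y_m+\sum_{k=m}^{n-1}\gamma_kh_m(y_k)\Big\|\le\Delta
\label{eq:perturb}
\end{equation}
for every window $(m,n)$ with $n\le N$. Then
$\ell_n\le A(e^{-\kappa t_n}\ell_{n_0}+\Delta)$ for $n_0\le n\le N$.
\end{lemma}

\begin{proof}
Put $G=e^{2LT}$, $B=1+G(1+2TL^2GR)$, and $A=3GBe^{2\kappa T}$. Consider a
block start $m<N$ with $\ell_m\le R$, and let $y(\cdot)$ solve
$\dot y=-h_m(y)$ with $y(t_m)=y_m$. Since $\|h_m(y)\|\le L\|y-z_m\|$, we have
$\|y(t)-z_m\|\le G\ell_m$ and $\|\dot y(t)\|\le LGR$ during the block. Hence
\[
\|y(t_{k+1})-y(t_k)+\gamma_kh_m(y(t_k))\|\le L^2GR\gamma_k^2
\le L^2GR\Delta\gamma_k.
\]
Sum over $k$ and compare with~\eqref{eq:perturb}. For each window $(m,n)$ with
$n\le N$, this gives
\[
\|y_n-y(t_n)\|\le(1+2TL^2GR)\Delta+L\sum_{k=m}^{n-1}\gamma_k\|y_k-y(t_k)\|.
\]
Gr\"onwall's inequality yields $\|y_n-y(t_n)\|\le(B-1)\Delta$, and so
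\begin{equation}
\ell_n\le\|y(t_n)-z_m\|+B\Delta.
\label{eq:oneblock}
\end{equation}

If $n$ is the next block start, the right side is at most
$e^{-\kappa(t_n-t_m)}\ell_m+B\Delta$, where $e^{-\kappa(t_n-t_m)}\le1/2$ and
$B\Delta\le R/2$. By induction, every block start $m\le N$ satisfies
\[
\ell_m\le R\quad\text{and}\quad\ell_m\le e^{-\kappa t_m}\ell_{n_0}+2B\Delta.
\]
For an arbitrary window with $n\le N$, \eqref{eq:oneblock} now gives
\[
\ell_n\le G\ell_m+B\Delta
\le Ge^{2\kappa T}e^{-\kappa t_n}\ell_{n_0}+3GB\Delta.\qedhere
\]
\end{proof}

The last lemma controls the noise in all windows at once.

\begin{lemma}
\label{lem:noise}
Let $\xi_{k+1}$ be martingale differences in $\R^p$, $p\le d$, with
$\E[e^{\|\xi_{k+1}\|/s}\mid\F_k]\le2$ for some $s\ge1$. For $\delta\in(0,1]$,
\[
\Prob\Big(\Big\|\sum_{k=m}^{n-1}\gamma_k\xi_{k+1}\Big\|>\delta
\text{ for some window }(m,n)\Big)
\le2p\sum_{k\ge n_0}\exp\Big(-\frac{\delta^2}{8Tds^2\gamma_k}\Big).
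\]
\end{lemma}

\begin{proof}
Let $\zeta_{k+1}$ be a fixed coordinate of $\xi_{k+1}/s$, taken with a fixed
sign. For $|\theta|\le1$, the exponential series gives
$e^{\theta\zeta}\le1+\theta\zeta+\theta^2(e^{|\zeta|}-1)$. Hence
$\E[e^{\theta\zeta_{k+1}}\mid\F_k]\le1+\theta^2\le e^{\theta^2}$.

Fix a block with start $m$ and largest step $\bar\gamma$, so that
$\sum\gamma_k^2\le2T\bar\gamma$ over the block. Put
$Z_n=\sum_{k=m}^{n-1}\gamma_k\zeta_{k+1}$, $a=\delta/(s\sqrt d)$, and
$\nu=a/(4T\bar\gamma)$. Then $\nu\gamma_k\le1$ on the block, and Doob's
inequality for the submartingale $e^{\nu Z_n}$ gives
\[
\Prob\big(\max_nZ_n\ge a\big)\le e^{-\nu a+2T\bar\gamma\nu^2}
=e^{-a^2/(8T\bar\gamma)},
\]
where the maximum is over the windows $(m,n)$. The right side is the term of
the stated series at the index of the block's largest step. Sum over the $2p$
signed coordinates and over the blocks, which are disjoint.
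\end{proof}

\subsection{Finite-Time High-Probability Guarantees}

We now couple the two players.

\begin{proposition}
\label{prop:main}
For each $R>0$ there are $A,c,\delta_0,\kappa_1,\kappa_2>0$, independent of
$n_0$ and of the learning rates, with the following property. Suppose that
$\gamma_{2,k},\tau_k\le\delta\le\delta_0$ for all $k\ge n_0$. Let
$\mathcal E\in\F_{n_0}$ be an event of positive probability on which
$\ell_{1,n_0},\ell_{2,n_0}\le R$. Then, conditionally on $\mathcal E$, with
probability at least $1-4d\sum_{k\ge n_0}e^{-c\delta^2/\gamma_{2,k}}$,
\begin{equation}
\ell_{i,n}\le A\big(e^{-\kappa_it_{i,n}}\ell_{i,n_0}+\delta\big)
\quad\text{for }i=1,2\text{ and all }n\ge n_0.
\label{eq:envelope}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Constants.} Choose any $\kappa_1\in(0,\lambda_1)$. Take $T_1$ from
Lemma~\ref{lem:flow}(a) and then $A_1$ from Lemma~\ref{lem:track}. Let $U$ be
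the closed ball of radius $(A_1+1)R$ about $x_1^*$. Choose any
$\kappa_2\in(0,\lambda_2(U))$. Take $T_2$ from Lemma~\ref{lem:flow}(b) and
then $A_2$ from Lemma~\ref{lem:track}. Set
\[
b_2=7L^2T_2^2,\qquad b_1=1+LA_2(4RT_2+2T_1b_2),\qquad A=\max_iA_ib_i,
\]
and choose $\delta_0$ so that $b_i\delta_0\le\min\{1,R/A_i\}$ for $i=1,2$. The
windows of player $i$ are those formed from the steps $\gamma_{i,k}$ and the
length $T_i$. Let $\sigma$ be the first $n\ge n_0$ at which $x_n$ lies outside
the compact set
\[
\K=\{x:\ x_1\in U,\ \|x_2-r(x_1)\|\le(A_2+1)R\},
\]
and take $s$ from~\eqref{eq:mgf} for this set.

\emph{The noise.} We work under $\Prob(\cdot\mid\mathcal E)$, which leaves
conditional expectations given $\F_k$, $k\ge n_0$, unchanged. Since
$\{k<\sigma\}\in\F_k$, the stopped noise
$\xi_{i,k+1}=w_{i,k+1}\mathbf 1_{\{k<\sigma\}}$ satisfies the hypothesis of
Lemma~\ref{lem:noise}, and so does $\tau_k\xi_{1,k+1}$. Apply the lemma to
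$\xi_{2,k+1}$ and $\tau_k\xi_{1,k+1}$ on the follower's clock, and to
$\xi_{1,k+1}$ on the leader's clock. Put $c=1/(8ds^2\max_iT_i)$ and note that
$\gamma_{1,k}\le\gamma_{2,k}$. With at least the stated probability, we obtain
\begin{equation}
\Big\|\sum_{k=m}^{n-1}\gamma_{i,k}w_{i,k+1}\Big\|\le\delta
\label{eq:good}
\end{equation}
for $i=1,2$ on every follower window with $n\le\sigma$, and for $i=1$ on every
leader window with $n\le\sigma$. Fix such an outcome and a finite $N$ with
$n_0\le N\le\sigma$. The rest of the proof is deterministic and concerns only
windows with $n\le N$.

\emph{The follower.} On a follower window $(m,n)$ we have
$\sum_{k=m}^{n-1}\gamma_{1,k}\le2T_2\delta$. By~\eqref{eq:leader}
and~\eqref{eq:good},
\[
\|x_{1,n}-x_{1,m}\|\le2LT_2\delta+\delta\le3LT_2\delta.
\]
Take $y_n=x_{2,n}$, $z_n=r(x_{1,n})$, and $h_m=D_2f_2(x_{1,m},\cdot)$. This
field is $(R,T_2,\kappa_2)$-attracting at $z_m$, because $m<\sigma$ implies
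$x_{1,m}\in U$. The first quantity in~\eqref{eq:perturb} is at most
$3L^2T_2\delta$. By~\eqref{eq:follower} and~\eqref{eq:good}, the second is at
most
\[
\delta+L\sum_{k=m}^{n-1}\gamma_{2,k}\|x_{1,k}-x_{1,m}\|
\le\delta+6L^2T_2^2\delta\le b_2\delta.
\]
Lemma~\ref{lem:track} with $\Delta=b_2\delta$ gives
\begin{equation}
\ell_{2,n}\le A_2\big(e^{-\kappa_2t_{2,n}}\ell_{2,n_0}+b_2\delta\big),
\qquad n_0\le n\le N.
\label{eq:fast}
\end{equation}

\emph{The leader.} Take $y_n=x_{1,n}$, $z_n=x_1^*$, and $h_m=\nabla\phi$. The
first quantity in~\eqref{eq:perturb} vanishes. To bound the second, group
terms by follower blocks to get
\[
\sum_{k\ge n_0}\gamma_{1,k}e^{-\kappa_2t_{2,k}}
\le\delta\sum_{k\ge n_0}\gamma_{2,k}e^{-\kappa_2t_{2,k}}
\le\delta\sum_{j\ge0}2T_2\,2^{-j}=4T_2\delta.
\]
By~\eqref{eq:reduced}, $\|Df_1(x_k)-\nabla\phi(x_{1,k})\|\le L\ell_{2,k}$. So
by~\eqref{eq:leader}, \eqref{eq:good}, and~\eqref{eq:fast}, the second
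quantity on a leader window is at most
\[
\delta+L\sum_{k=m}^{n-1}\gamma_{1,k}\ell_{2,k}
\le\delta+LA_2(4RT_2\delta+2T_1b_2\delta)=b_1\delta.
\]
Lemma~\ref{lem:track} with $\Delta=b_1\delta$ gives
\begin{equation}
\ell_{1,n}\le A_1\big(e^{-\kappa_1t_{1,n}}\ell_{1,n_0}+b_1\delta\big),
\qquad n_0\le n\le N.
\label{eq:slow}
\end{equation}

\emph{No exit.} By~\eqref{eq:fast} and~\eqref{eq:slow},
$\ell_{i,N}\le(A_i+1)R$ for $i=1,2$, that is, $x_N\in\K$. If $\sigma$ were
finite, the choice $N=\sigma$ would give a contradiction. Hence
$\sigma=\infty$, the index $N$ is arbitrary, and~\eqref{eq:envelope} follows.
\end{proof}

Taking $\delta$ proportional to $\vep$ gives tracking and lock-in together.
Let $B_{q_0}(x^*)$ denote the ball of radius $q_0$ about $x^*$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:basic}--\ref{ass:tails} hold, let $x^*$ be a
differential Stackelberg equilibrium, and let $q_0>0$. There are constants
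$K,C,\kappa_1,\kappa_2>0$, independent of $\vep$, $n_0$, and the learning
rates, with the following property. Let $\vep\in(0,1]$, and let
$\bar n\ge n_0$ satisfy
\begin{equation}
\gamma_{2,n},\tau_n\le\frac{\vep}{8K}\ \ (n\ge n_0),\qquad
e^{-\kappa_it_{i,\bar n}}\ell_{i,n_0}\le\frac{\vep}{8K}\ \ (i=1,2),
\label{eq:wait}
\end{equation}
where $\bar n$ may depend on $x_{n_0}$. Then
\begin{multline*}
\Prob\big(\|x_{2,n}-r(x_{1,n})\|\le\vep\text{ and }\|x_n-x^*\|\le\vep
\ \ \forall n\ge\bar n\ \big|\ x_{n_0}\in B_{q_0}(x^*)\big)\\
\ge1-4d\sum_{n\ge n_0}e^{-C\vep^2/\gamma_{2,n}}.
\end{multline*}
\end{theorem}

\begin{proof}
On the conditioning event, both initial errors are at most $R=(1+L)q_0$. Apply
Proposition~\ref{prop:main} with this $R$, and set
$K=\max\{(2+L)A,1/\delta_0\}$, $\delta=\vep/(8K)$, and $C=c/(8K)^2$. For
$n\ge\bar n$, \eqref{eq:envelope} and~\eqref{eq:wait} give
$\ell_{i,n}\le2A\delta$. Both norms in the statement are at most
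$(1+L)\ell_{1,n}+\ell_{2,n}\le2K\delta\le\vep$.
\end{proof}

The bounds of~\cite{fcr} are expressed through the quantities
\[
\beta_n=\max_{n_0\le k<n}\gamma_{2,k}e^{-\kappa_2(t_{2,n}-t_{2,k+1})},\qquad
\eta_n=\max_{n_0\le k<n}\gamma_{1,k}e^{-\kappa_1(t_{1,n}-t_{1,k+1})}.
\]
Terms involving the empty maxima $\beta_{n_0}$ and $\eta_{n_0}$ are read as
zero.

\begin{corollary}[The theorems of Fiez, Chasnov, and Ratliff]
\label{cor:fcr}
In the setting of Theorem~\ref{thm:main}, write $\Prob_0$ for probability
conditioned on $x_{n_0}\in B_{q_0}(x^*)$. There are $C_1,\dots,C_6>0$,
independent of $\vep$ and $n_0$, such that
\begin{align}
\Prob_0\big(\|x_{2,n}-r(x_{1,n})\|\le\vep\ \ \forall n\ge\bar n\big)&\ge1-Q,
\label{eq:fcr1}\\
\Prob_0\big(\|x_n-x^*\|\le\vep\ \ \forall n\ge\bar n\big)
&\ge1-Q-\sum_{n\ge n_0}C_5e^{-C_6\vep^2/\eta_n},
\label{eq:fcr2}
\end{align}
where
\[
Q=\sum_{n\ge n_0}\Big(C_1e^{-C_2\sqrt{\vep/\gamma_{2,n}}}
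+C_1e^{-C_2\sqrt{\vep/\tau_n}}+C_3e^{-C_4\vep^2/\beta_n}\Big).
\]
\end{corollary}

\begin{proof}
The term $k=n$ in the definition of $\beta_{n+1}$ shows that
$\beta_{n+1}\ge\gamma_{2,n}$. With $C_3=4d$ and $C_4=C$, the third series in
$Q$ alone is therefore at least the failure bound of Theorem~\ref{thm:main}.
The remaining constants may be chosen arbitrarily.
\end{proof}

\begin{remark}[Correspondence with the original statements]
Condition~\eqref{eq:wait} is the condition on $n_0$ and $\bar n$
in~\cite{fcr}, with both of their constants $K$ and $\bar K$ equal to our $K$.
In place of $\ell_{2,n_0}$ they use a quantity $H_{n_0}$, which is at least
$\ell_{2,n_0}$ by the triangle inequality, so their condition implies ours.
Their rates $\kappa_i$ are unspecified; ours may be any positive numbers below
$\lambda_1$ and $\lambda_2(U)$, respectively. Their additional hypothesis that
$x^*$ is stable for the joint vector field is not needed. Finally, the first
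series in their version of~\eqref{eq:fcr2} is printed with a plus sign. This
is a misprint for the minus sign in~\cite[Theorem~IV.2]{bp}, from which the
bound is taken.
\end{remark}

\begin{remark}[Small initial balls]
When $R\le\rho$, the proof of Lemma~\ref{lem:flow} ends with its first
paragraph, and $T=\max\{1,(\ln2)/\kappa\}$ works. Thus $A_1$ stays bounded as
$R\to0$, and $U$ shrinks to $\{x_1^*\}$. For small $q_0$, the only stability
information used is therefore that $\nabla^2\phi(x_1^*)$ and $D_2^2f_2(x^*)$
are positive definite.
\end{remark}

\section{Examples}
\label{sec:examples}

Both examples use the learning rates $\gamma_{1,n}=1/n$ and
$\gamma_{2,n}=n^{-2/3}$, $n\ge1$, from the duopoly experiment in~\cite{fcr}.

\subsection{Size of the Bound}

Fix $\vep$ and let $n_0\to\infty$. Since $\tau_n=n^{-1/3}$, the quantity $Q$
is at least $C_1\exp(-C_2\sqrt\vep\,n_0^{1/6})$. By comparison with an
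integral, the failure bound of Theorem~\ref{thm:main} is
$O\big(n_0^{1/3}\exp(-C\vep^2n_0^{2/3})\big)$. The power of $n_0$ in the
exponent thus improves from $1/6$ to $2/3$.

\subsection{Heavy-Tailed Noise}
\label{sec:heavy}

The only size condition on the noise stated in~\cite{fcr} is
$\E[\|w_{i,k+1}\|\mid\F_k]\le\mathrm{const}\cdot(1+\|x_k\|)$. We show that
neither this condition nor a bounded variance implies~\eqref{eq:fcr1}
or~\eqref{eq:fcr2} with constants independent of $n_0$. (If the constants may
depend on $n_0$, the bounds are vacuous.)

Take $d_1=d_2=1$, $f_1(x)=\sqrt{1+x_1^2}$, and $f_2(x)=x_2^2/2$. Then
$r\equiv0$ and $x^*=0$, and the Jacobian of $(Df_1,D_2f_2)$ at $x^*$ is the
identity. Start at the origin, and let the $w_{i,k}$ be independent and
symmetric with $\Prob(|w_{i,k}|>v)=(1+v)^{-3}$. This law has finite variance
and a positive density. Assumptions~\ref{ass:basic}--\ref{ass:leader} hold,
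and the conditioning event has positive probability.

Fix $\vep\in(0,1)$, $q_0$, and any values of the constants. Since
$t_{i,Mn_0}\ge\ln M$, there is an integer $M$ such that~\eqref{eq:wait} holds
with $\bar n=Mn_0$ for all large $n_0$. A noiseless step does not increase
$|x_i|$. Hence $|x_{i,\bar n}|\le\vep$ and $|w_{i,\bar n+1}|>2\bar n$ together
force $|x_{i,\bar n+1}|>\vep$. Each of the events in~\eqref{eq:fcr1}
and~\eqref{eq:fcr2} therefore fails with probability at least
$(1+2Mn_0)^{-3}$.

On the other hand, let $\alpha=\min\{\kappa_1,\kappa_2,2/3\}$. From
$t_{i,n}-t_{i,k+1}\ge\ln(n/(k+1))$ we get
\[
\beta_n,\eta_n\le\max_{n_0\le k<n}k^{-\alpha}\Big(\frac{k+1}{n}\Big)^{\alpha}
\le2n^{-\alpha}.
\]
So every series in~\eqref{eq:fcr1} and~\eqref{eq:fcr2} decays faster than any
power of $n_0$, and both bounds are false for large $n_0$.

\section{Conclusion}
\label{sec:conclusion}

The finite-time guarantees for two-timescale Stackelberg learning follow from
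one property of each player's limiting flow: on bounded sets it halves the
error in a fixed time. Since that time does not depend on the target accuracy,
Gr\"onwall's inequality costs only a constant factor. One deterministic lemma
then handles both players, and the failure probability is bounded by a single
series in the follower's learning rates.

\begin{thebibliography}{99}

\bibitem{benaim}
M.~Bena\"im.
Dynamics of stochastic approximation algorithms.
In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{borkar02}
V.~S. Borkar.
On the lock-in probability of stochastic approximation.
\emph{Combinatorics, Probability and Computing}, 11(1):11--20, 2002.

\bibitem{borkar08}
V.~S. Borkar.
\emph{Stochastic Approximation: A Dynamical Systems Viewpoint}.
Cambridge University Press, 2008.

\bibitem{bp}
V.~S. Borkar and S.~Pattathil.
Concentration bounds for two time scale stochastic approximation.
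arXiv:1806.10798, 2018.

\bibitem{chandak}
S.~Chandak.
Concentration and mean-square bounds for contractive stochastic approximation:
A unified elementary approach.
arXiv:2607.17595, 2026.

\bibitem{dalal}
G.~Dalal, B.~Sz\"or\'enyi, G.~Thoppe, and S.~Mannor.
Finite sample analysis of two-timescale stochastic approximation with
applications to reinforcement learning.
In \emph{Conference on Learning Theory}, 2018. arXiv:1703.05376.

\bibitem{fcr}
T.~Fiez, B.~Chasnov, and L.~J. Ratliff.
Convergence of learning dynamics in Stackelberg games.
arXiv:1906.01217, 2019.

\bibitem{kamal}
S.~Kamal.
On the convergence, lock-in probability and sample complexity of stochastic
approximation.
arXiv:1007.4684, 2010.

\bibitem{kb}
P.~Karmakar and S.~Bhatnagar.
Dynamics of stochastic approximation with iterate-dependent Markov noise under
verifiable conditions in compact state space with the stability of iterates
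not ensured.
arXiv:1601.02217, 2016.

\bibitem{sbm}
R.~Singh, V.~S. Borkar, and E.~Moulines.
Finite-time concentration and convergence rates for projected two-time-scale
stochastic approximation with Markov noise.
arXiv:2609.34791, 2026.

\bibitem{tb}
G.~Thoppe and V.~S. Borkar.
A concentration bound for stochastic approximation via Alekseev's formula.
\emph{Stochastic Systems}, 9(1):1--26, 2019.
Numbering follows arXiv:1506.08657.

\end{thebibliography}

\appendix

\section{Mathematical Preliminaries}
\label{app:prelims}

\paragraph{Gr\"onwall's Inequality.}
Let $a,L,\gamma_k\ge0$. If $g_n\le a+L\sum_{k=m}^{n-1}\gamma_kg_k$ for
$m\le n\le N$, then by induction
\[
g_n\le a\prod_{k=m}^{n-1}(1+L\gamma_k)
\le a\exp\Big(L\sum_{k=m}^{n-1}\gamma_k\Big),\qquad m\le n\le N.
\]
The continuous form shows that two solutions of an $L$-Lipschitz ODE separate
by at most a factor $e^{Lt}$ in time $t$. It also shows that solutions depend
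continuously on the initial point and on any parameter in which the field is
Lipschitz.

\paragraph{Doob's Inequality.}
If $Y_m,\dots,Y_N$ is a nonnegative submartingale and $v>0$, then
$\Prob(\max_nY_n\ge v)\le\E[Y_N]/v$.

\paragraph{Proof of~\eqref{eq:mgf}.}
By Assumption~\ref{ass:tails} and compactness, there are $a,b>0$ such that
$\Prob(\|w_{i,k+1}\|>v\mid\F_k)\le ae^{-bv}$ on $\{x_k\in\K\}$ for all
$v\ge0$; the range $v<v_0$ is covered by enlarging $a$. For
$s=\max\{1,(a+1)/b\}$ we then have, on that event,
\[
\E\big[e^{\|w_{i,k+1}\|/s}\mid\F_k\big]
\le1+\int_0^\infty\frac as\,e^{v/s-bv}\,dv=1+\frac{a}{bs-1}\le2.
\]

\end{document}
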